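# Sparse Grids Are Order-Optimal for Uniform and Linear $L^1$ Recovery at the Endpoints of Mixed Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A network that acts on a neural field sees finitely many numbers, which limits the accuracy of any field it returns. We determine this limit, including the power of the logarithm, at both endpoints of the mixed Sobolev scale, for every dimension $d\ge2$ and smoothness $r>0$. For periodic fields with a bounded mixed derivative of order $r$, every deterministic method that uses $N$ linear measurements has worst-case uniform error at least a constant times $N^{-r}(\log N)^{(d-1)(r+1)}$. Smolyak's sparse grids attain this order. For an integrable mixed derivative, the same order is optimal in $L^1$ among decoders with an $N$-dimensional linear range. In particular, the best linear interpolator for smooth fields of Hardy–Krause variation at most one has $L^1$ error of order $(\log N)^{2d-2}/N$. The proof rests on a new trace norm inequality for kernels of low rank.

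**Keywords:** Neural fields, discretization, Hardy–Krause variation, sparse grids, Kolmogorov and Gelfand widths

## 1. Introduction

A neural field (NF) can be queried anywhere, so its user chooses the discretization. The NF-Nets of Wang and Golland (2022, 2023) use this freedom to compute layers by quasi-Monte Carlo integration. For a field of bounded Hardy–Krause variation, the Koksma–Hlawka inequality and $N$ suitable points give an integral with error $O((\log N)^{d-1}/N)$.

However, dense prediction asks for an entire field. The universal approximation argument for NF-Nets passes through an interpolator that rebuilds a field in $L^1$, and it leaves that interpolator unspecified. For linear interpolators, the best possible accuracy is an old question. So is its dual, the best uniform accuracy for fields with a bounded mixed derivative. In both problems, sparse grids (Smolyak, 1963) give error $N^{-r}$ times the power $(d-1)(r+1)$ of $\log N$. The classical lower bounds give the power $(d-1)r$, or $r+1/2$ when $d=2$. Between the two endpoints, sparse grids are now known to be suboptimal. The endpoints themselves were still listed as open in December 2026 (arXiv:2612.06814).

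In this paper we prove that the sparse grid order is optimal at both endpoints. In the uniform norm, the lower bound covers all deterministic methods based on linear measurements. In $L^1$ it covers linear decoders with arbitrary encoders. Both statements follow from one theorem on approximating a convolution kernel by kernels of low rank.

## 2. Principles of Optimal Discretization

This section introduces the classes of fields, states the main theorem, and describes the inequality behind it.

### 2.1. Preliminaries

Let $\Omega=[0,1)^d$, $d\ge2$, be the torus with Lebesgue measure. Fields are real valued. Throughout,

$$1\le q<2,\qquad \frac1p+\frac1q=1,\qquad r>\frac1p .$$

The principal case is $q=1$, $p=\infty$, $r>0$. For fixed phases $\beta\in\mathbb R^d$, the Bernoulli kernel is

$$F(z)=\prod_{i=1}^d\Big(1+2\sum_{\xi\ge1}\xi^{-r}\cos\big(2\pi\xi z_i-\tfrac{\pi\beta_i}{2}\big)\Big)\in L^q(\Omega).$$

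The mixed Sobolev balls are $W^r_p=\{F*\varphi:\|\varphi\|_p\le1\}$ and $W^r_1=\{F*\varphi:\|\varphi\|_1\le1\}$. For integer $r$ and $\beta_i=r$, they describe, up to constants, fields whose derivatives of order at most $r$ in each variable are bounded in $L^p$ or $L^1$.

Constants in $\lesssim$ and $\asymp$ depend only on $d,r,q,\beta$. For $N\ge2$, put

$$\varepsilon_q(N)=\Big(\frac{(\log N)^{d-1}}{N}\Big)^{r-1/p}(\log N)^{(d-1)/q}.$$

In particular, $\varepsilon_1(N)=N^{-r}(\log N)^{(d-1)(r+1)}$.

**Definition 1** *A kernel has rank at most $N$ if it has the form $A(t,x)=\sum_{i=1}^Nu_i(t)v_i(x)$ with $u_i,v_i\in L^q(\Omega)$. We write $\tau_N(K)_q$ for the distance in $L^q(\Omega\times\Omega)$ from a kernel $K$ to the kernels of rank at most $N$.*

### 2.2. Optimality via Low-Rank Kernels

The main result is proved in Appendix C.2.

**Theorem 2 (Low-Rank Approximation)** *Let $1\le q<2$, $r>1-1/q$ and $K(t,x)=F(x-t)$. Then $\tau_N(K)_q\asymp\varepsilon_q(N)$.*

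**Corollary 3 (Uniform Recovery)** *Let $2<p\le\infty$ and $r>1/p$. Every deterministic algorithm that uses $N$ linear measurements, possibly chosen adaptively, has worst-case uniform error $\gtrsim\varepsilon_q(N)$ on $W^r_p$. A linear algorithm on a sparse grid attains this order.*

Thus the Gelfand widths, linear widths and sampling numbers of $W^r_p$ in $L^\infty$ all have order $\varepsilon_q(N)$.

**Corollary 4 (Linear Decoders)** *Let $1\le q<2$ and $r>1-1/q$. The Kolmogorov widths of $W_1^r$ in $L^q$ satisfy*

$$\inf_{\dim U\le N}\ \sup_{f\in W^r_1}\ \inf_{u\in U}\|f-u\|_q\asymp\varepsilon_q(N).$$

*For $q=1$ and $r>1$, a linear algorithm on a sparse grid attains this order.*

The logarithms come from the many shapes of a box of given volume. A *box of shape* $s\in\mathbb N_0^d$ is a product of half-open dyadic intervals of lengths $2^{-s_1},\dots,2^{-s_d}$. Write $|s|=\sum_is_i$. There are

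$$m_k=\binom{k+d-1}{d-1}\asymp(k+1)^{d-1}$$

shapes with $|s|=k$. We would like to add the errors incurred at all these shapes. The obstacle is that one spike in the error can be counted $m_k$ times. For a kernel of low rank, suitable masks remove this overcounting.

**Definition 5** *A mask at level $k$ is a family $g=(g_s)_{|s|=k}$ of measurable functions $\Omega\to[0,1]$. Its deficit is $\sum_s\int(1-g_s)$. Given masks $g,g'$ and a kernel $E$, define*

$$M(E)_{RR'}=2^k\int_R\int_{R'}g_s(t)\,E(t,x)\,g'_{s'}(x)\,dx\,dt .$$

*Here $R,R'$ range over all dyadic boxes of volume $2^{-k}$, and $s,s'$ are their shapes.*

Let $\|\cdot\|_*$ be the trace norm, the sum of the singular values.

**Proposition 6 (Masked Trace Inequality)** *There is $\gamma_0=\gamma_0(d)\ge1$ with the following property. For all integers $\gamma\ge\gamma_0$ and $k\ge0$, and every kernel $E$ of rank at most $n$, there are masks $g,g'$ at level $k$, each of deficit at most $2^{\gamma+1-k}n$, such that*

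$$2^{-k}\|M(E)\|_*\lesssim\gamma^{2d+2}\,2^{-\gamma(1-2/p)}\,(n4^{-k})^{1/p}\,\|E\|_q .$$

For $q=1$, the right side contains no factor of $m_k$. If $\gamma$ is fixed and $n$ is a small multiple of $m_k2^k$, the masks remove only a small fraction of an average box. The proof is in Appendix C.1.

## 3. Consequences for the Design of NF-Nets

Corollary 3 applies to a deterministic network of any depth and width that reads $N$ values of a field. The next two results concern the variation and the layers used by NF-Nets. All corollaries are proved in Appendix C.3.

### 3.1. Interpolation

For a smooth field on $[0,1]^d$, let

$$V(f)=\sum_{\alpha\in\{0,1\}^d}\int_{\{x:\ x_i=1\text{ whenever }\alpha_i=0\}}|\partial^\alpha f| .$$

This is the Hardy–Krause variation, with the term $|f(1,\dots,1)|$ included.

**Corollary 7 (Optimal Linear Interpolators)** *For every $N$-dimensional subspace of $L^1([0,1]^d)$, some smooth $f$ with $V(f)\le1$ has $L^1$ distance $\gtrsim(\log N)^{2d-2}/N$ from it. A linear sparse grid formula with at most $N$ points has error $\lesssim V(f)(\log N)^{2d-2}/N$ for every smooth $f$.*

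The lower bound applies to any network that outputs a combination of $N$ fixed functions, such as a partition of unity. This holds even if the coefficients are computed from the weights of the NF. For these decoders, the factor $(\log N)^{d-1}$ familiar from quasi-Monte Carlo must be squared.

### 3.2. Pooling

**Corollary 8 (Box Filters)** *Fix $0<\rho\le1/2$, and consider the layer*

$$\mathcal H[f](x)=\int_{[0,1]^d}1\{|x-t|_\infty\le\rho\}\,f(t)\,dt,\qquad x\in[0,1]^d,$$

*on measurable fields with $|f|\le1$. Every deterministic algorithm that approximates $\mathcal H[f]$ from $N$ linear measurements of $f$ has worst-case uniform error at least $c(d,\rho)(\log N)^{2d-2}/N$, where $c(d,\rho)>0$.*

# Appendix

Appendix A places the results in the literature. Appendix B collects standard facts about hyperbolic crosses and singular values. Appendix C contains the proofs, and Appendix D states what they do not cover.

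## Appendix A. Related Work

**Sampling recovery** Dũng et al. (2018) survey the classical theory. For $1<p<\infty$ and $r>\max(1/p,1/2)$, the sampling numbers of $W_p^r$ in $L^p$ are now known to have order $N^{-r}(\log N)^{(d-1)r}$, which beats sparse grids (Käßemodel et al., 2026; arXiv:2612.06814). Our results show that the exponent for linear recovery jumps by $d-1$ at both endpoints.

In the uniform norm, Temlyakov (1993) settled $W^r_2$. The closest result known to us is arXiv:2612.39499, which proves sharpness of the sparse grid order for mixed Hölder–Zygmund spaces. Those spaces are larger than the space spanned by $W^r_\infty$, so their lower bound does not imply Corollary 3.

**Entropy and widths** The classical lower bounds quoted in Section 1 follow from volume and entropy estimates, including those of Kashin and Temlyakov in dimension two. Temlyakov (2017) gives an account. In the uniform norm and for $r>1/2$, the entropy numbers of $W^r_\infty$ are $O(N^{-r}(\log N)^{(d-1)r+1/2})$ (Belinsky, 1998). Entropy lower bounds for this class therefore cannot reach the order in Corollary 3.

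**Rigidity and change of density** Theorem 2 is a rigidity statement in an entrywise norm. Lokam (2001) uses spectral arguments for rigidity, and Malykhin (2022) connects rigidity with $L^q$ approximation. Lemma 10 below adapts the leverage-reducing reweighting of Cohen et al. (2015) to nested boxes. The use of small overlaps between boxes of different shapes is familiar from Córdoba and Fefferman (1975). Truncating a test function and absorbing the remainder is in the spirit of Bourgain and Brezis (2003) and Lyubarskii and Vershynin (2010).

## Appendix B. Hyperbolic Crosses and Singular Values

For $\xi\in\mathbb Z^d$, let $\langle\xi\rangle=\prod_i\max(1,|\xi_i|)$. Then $|\widehat F(\xi)|=\langle\xi\rangle^{-r}$. Counting dyadic blocks gives, for integers $h\ge0$,

$$\#\{\xi:\langle\xi\rangle\le2^h\}\lesssim m_h2^h. \tag{1}$$

Choose a smooth even function $\chi$ that equals $1$ on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Set $\chi_0=\chi$ and $\chi_j(y)=\chi(2^{-j}y)-\chi(2^{1-j}y)$ for $j\ge1$. Define

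$$\widehat{F_s}(\xi)=\widehat F(\xi)\prod_i\chi_{s_i}(\xi_i),\qquad K_\ell(t,x)=\sum_{|s|\le\ell}F_s(x-t).$$

If $\widehat{F_s}(\xi)\ne0$, then $2^{|s|-d}\le\langle\xi\rangle\le2^{|s|+d}$. Hence $K_\ell$ has rank $\lesssim m_\ell2^\ell$. As an integral operator it is diagonal in the Fourier basis. Its eigenvalues have modulus at most $\langle\xi\rangle^{-r}$, with equality when $\langle\xi\rangle\le2^{\ell-d}$.

Each multiplier is smooth on its dyadic scale, so Poisson summation gives

$$|F_s(z)|\lesssim2^{(1-r)|s|}\psi_s(z),\qquad\psi_s(z)=\prod_i(1+2^{s_i}|z_i|)^{-2}, \tag{2}$$

where $|z_i|$ is the distance to the nearest integer. The following estimate is classical.

**Lemma 9** *Let $e_\ell=m_\ell^{1/q}2^{-\ell(r-1/p)}$. Then $\|K-K_\ell\|_q\lesssim e_\ell$.*

**Proof** Put $w_s(z)=\prod_i\min\{2^{s_i}|z_i|,(2^{s_i}|z_i|)^{-1}\}^{1/2}$. Then $\sum_sw_s\lesssim1$, and a change of variables gives $\int\psi_s^qw_s^{1-q}\lesssim2^{-|s|}$. By (2) and Hölder's inequality,

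$$\int\Big(\sum_{|s|>\ell}|F_s|\Big)^q\lesssim\sum_{|s|>\ell}2^{(1-r)q|s|}\int\psi_s^qw_s^{1-q}\lesssim\sum_{h>\ell}m_h2^{-hq(r-1/p)}\lesssim e_\ell^q .$$

■

Note that $e_\ell\asymp\varepsilon_q(N)$ whenever $m_\ell2^\ell\asymp N$.

We use two published upper bounds for linear sparse grid algorithms with at most $N$ points (Temlyakov, 1985; Byrenheid and Ullrich, 2017; Dũng et al., 2018, Chapter 5):

- On $W_p^r$, with $2<p\le\infty$ and $r>1/p$, the uniform error is $\lesssim\varepsilon_q(N)$.
- On $W_1^r$, with $r>1$, the $L^1$ error is $\lesssim\varepsilon_1(N)$.

For a compact operator $T$ between Hilbert spaces, let $\sigma_0(T)\ge\sigma_1(T)\ge\cdots$ be its singular values. Thus $\sigma_\nu(T)$ is its operator norm distance from the operators of rank at most $\nu$. With $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm,

$$\sigma_{\mu+\nu}(S+T)\le\sigma_\mu(S)+\sigma_\nu(T),\qquad\sigma_{\mu+\nu}(ST)\le\sigma_\mu(S)\sigma_\nu(T),\qquad\sigma_\nu(T)\le\frac{\|T\|_{\rm HS}}{\sqrt{\nu+1}}. \tag{3}$$

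## Appendix C. Proofs

### C.1. Proof of Proposition 6 (Masked Trace Inequality)

We embed $2^{-k}M(E)$ in a larger matrix that also tests $E$ on smaller boxes. The trace norm of this matrix is the integral of $E$ against a test kernel. We split the test kernel into a part controlled in $L^p$ and a remainder. The smaller boxes represent the remainder with small operator norm, so it can be absorbed.

Write $\mathbf 1=(1,\dots,1)$. Let $\mathcal A$ be the finite set of triples

$$a=(s,j,B),\qquad|s|=k,\quad0\le j\le k,\quad B\text{ a box of shape }s+j\mathbf 1 .$$

We call $j$ the *depth* of $a$. The *parent* of $a$ is the box of shape $s$ that contains $B$. We have $|B|=2^{-k-dj}$, and each parent has $2^{dj}$ indices of depth $j$. For a mask $g$, set

$$\phi_a=\omega_j\,g_s1_B,\qquad\omega_j=2^{(d/2-1/24)j},\qquad\Phi_gu=\Big(\int u\,\phi_a\Big)_{a\in\mathcal A}.$$

**Lemma 10** *Let $U\subset L^1(\Omega)$ have dimension at most $n$. There is a mask $g$ of deficit at most $2^{\gamma+1-k}n$ such that the orthogonal projection $P$ of $\mathbb R^{\mathcal A}$ onto $\Phi_gU$ satisfies*

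$$P_{aa}\le2^{-\gamma-dj}\qquad\text{for every }a=(s,j,B).$$

**Proof** Put $\theta_a=2^{-\gamma-dj}=2^{k-\gamma}|B|$. To $y\in[0,1]^{\mathcal A}$ associate the mask

$$g_s(t)=\min\{y_a:\ a=(s,j,B),\ t\in B\}.$$

Let $\Phi_y$ be the matrix of $\Phi_g$ in a fixed basis of $U$. For $\lambda>0$, define

$$P(y,\lambda)=\Phi_y(\Phi_y^{\mathsf T}\Phi_y+\lambda I)^{-1}\Phi_y^{\mathsf T}.$$

This matrix is positive semidefinite, is continuous in $y$, and has trace at most $n$. As $\lambda\downarrow0$, it increases to the projection onto the range of $\Phi_y$.

Brouwer's fixed point theorem gives $y=y^\lambda$ such that

$$y_a=\min\Big\{1,\ \max\Big\{0,\ 2-\frac{2P(y,\lambda)_{aa}}{\theta_a}\Big\}\Big\}\qquad\text{for all }a.$$

Suppose $P(y,\lambda)_{aa}\ge\theta_a$. Then $y_a=0$, so $g_s$ vanishes on $B$. Row $a$ of $\Phi_y$ is then zero, which forces $P(y,\lambda)_{aa}=0$, a contradiction. Thus $P(y,\lambda)_{aa}<\theta_a$ for every $a$.

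The fixed point equation also gives $1-y_a\le2P(y,\lambda)_{aa}/\theta_a$. The deficit is therefore at most

$$\sum_a|B|(1-y_a)\le2^{\gamma+1-k}\operatorname{tr}P(y,\lambda)\le2^{\gamma+1-k}n .$$

Take a sequence $\lambda\downarrow0$ along which $y^\lambda\to y^*$. The deficit bound passes to the limit. For fixed $\lambda_0>0$ and $\lambda\le\lambda_0$, monotonicity gives $P(y^\lambda,\lambda_0)_{aa}\le\theta_a$. Hence $P(y^*,\lambda_0)_{aa}\le\theta_a$. Now let $\lambda_0\downarrow0$. ■

Write $E=\sum_{i\le n}u_i\otimes v_i$. Apply Lemma 10 to the span of the $u_i$ and to the span of the $v_i$. This gives masks $g,g'$ with the required deficits, and associated functions $\phi_a,\phi'_{a'}$. Define

$$W_{aa'}=\iint E\,(\phi_a\otimes\phi'_{a'}).$$

The submatrix of $W$ at depth zero is $2^{-k}M(E)$, so it suffices to bound $\|W\|_*$.

**Step 1: the test kernel.** Take a singular value decomposition $W=\sum_i\sigma_i\mathbf x_i\mathbf y_i^{\mathsf T}$, retaining only the nonzero singular values. Set $Q=\sum_i\mathbf x_i\mathbf y_i^{\mathsf T}$. Then $\langle Q,W\rangle=\|W\|_*$ and $\|Q\|_{\rm HS}^2\le n$.

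The singular vectors lie in the two ranges controlled by Lemma 10. Therefore

$$\sum_{a'}Q_{aa'}^2\le2^{-\gamma-dj},\qquad\sum_aQ_{aa'}^2\le2^{-\gamma-dj'},\qquad|Q_{aa'}|\le2^{-\gamma-d(j+j')/2}. \tag{4}$$

The last bound is the Cauchy–Schwarz inequality applied to $\sum_i\mathbf x_i(a)\mathbf y_i(a')$.

Put $c_{aa'}=\omega_j\omega_{j'}Q_{aa'}$ and

$$T=\sum_{a,a'}Q_{aa'}\,\phi_a\otimes\phi'_{a'}=\sum_{a,a'}c_{aa'}\,(g_s\otimes g'_{s'})\,1_{B\times B'}.$$

Then

$$\|W\|_*=\iint ET,\qquad|c_{aa'}|\le2^{-\gamma-(j+j')/24},\qquad\sum_{a,a'}c_{aa'}^2|B||B'|\le n4^{-k}. \tag{5}$$

**Step 2: graphs of bounded degree.** For integers $i\ge\gamma$, let

$$\mathcal E_i=\{(a,a'):\ 2^{-i-1}<|c_{aa'}|\le2^{-i}\}.$$

These sets partition the nonzero entries. By (5), a pair in $\mathcal E_i$ has $j+j'<24i$. Consequently it has $|Q_{aa'}|>2^{-i-1-12di}$.

Form a bipartite graph $\mathcal G_i$ on the boxes of volume $2^{-k}$ by joining the parents of each pair in $\mathcal E_i$. By (4), the rows of $Q$ with a given parent and depth less than $24i$ have total squared norm at most $24i$. The same holds for columns. So every degree of $\mathcal G_i$ is at most

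$$24i\cdot4^{i+1}2^{24di}\le\kappa_i:=2^{33di}.$$

For an edge $(R,R')$, let $H^i_{RR'}$ be the sum of $c_{aa'}1_{B\times B'}$ over the pairs in $\mathcal E_i$ with parents $R,R'$. At any point, at most one term is nonzero for each pair of depths. Hence

$$|H^i_{RR'}|\le(24i)^22^{-i},\qquad T=\sum_i\sum_{(R,R')\in\mathcal G_i}(g_s\otimes g'_{s'})H^i_{RR'}. \tag{6}$$

**Step 3: edges with distant shapes rarely overlap.** Consider two edges $(R,R')$ and $(\tilde R,\tilde R')$ of $\mathcal G_i$, with shapes $(s,s')$ and $(\tilde s,\tilde s')$. Define their *distance* as

$$\max\{|s-\tilde s|_\infty,\ |s'-\tilde s'|_\infty\}.$$

Fix the edge $(R,R')$. Let $Z_D$ be the part of $R\times R'$ covered by products $\tilde R\times\tilde R'$ of edges of $\mathcal G_i$ at distance exactly $D$.

Since $|s|=|\tilde s|=k$, a nonempty intersection $R\cap\tilde R$ has volume $2^{-k-|s-\tilde s|_1/2}\le2^{-k-|s-\tilde s|_\infty}$. The boxes of shape $\tilde s$ partition $\Omega$, so

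$$\sum_{\tilde R\text{ of shape }\tilde s}|R\cap\tilde R|^2\le4^{-k}2^{-|s-\tilde s|_\infty}.$$

The same holds for the primed boxes. The adjacency matrix of $\mathcal G_i$ has operator norm at most $\kappa_i$. Summing over the edges with a fixed pair of shapes at distance $D$ therefore gives

$$\sum_{(\tilde R,\tilde R')}|R\cap\tilde R|\,|R'\cap\tilde R'|\le\kappa_i4^{-k}2^{-D/2}.$$

There are at most $(2D+1)^{2d}$ such pairs of shapes. Thus

$$|Z_D|\lesssim\kappa_i4^{-k}2^{-D/3}. \tag{7}$$

Set $D_i=600di$ and $Z=\bigcup_{D>D_i}Z_D$. This set depends on $i$ and on the edge. Split each term of (6) according to

$$H^i_{RR'}=H^i_{RR'}1_{Z^c}+H^i_{RR'}1_Z ,$$

and let $T=T_0+T_1$ be the resulting decomposition.

**Step 4: the part $T_0$.** Let $T_0^i$ be the contribution of $\mathcal E_i$ to $T_0$. If an edge contributes to $T_0^i$ at $(t,x)$, then every edge of $\mathcal G_i$ whose product contains $(t,x)$ lies within distance $D_i$ of it. Each pair of shapes supplies at most one such edge. So at most

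$$\Gamma_i=(2D_i+1)^{2d}(24i)^2\lesssim i^{2d+2}$$

pairs $(a,a')$ contribute at any point. This gives $\|T_0^i\|_\infty\le\Gamma_i2^{-i}$. For finite $p>2$, Hölder's inequality and (5) give

$$\|T_0^i\|_p^p\le\Gamma_i^{p-1}\sum_{\mathcal E_i}|c_{aa'}|^p|B||B'|\le\Gamma_i^{p-1}2^{-i(p-2)}\,n4^{-k}.$$

In either case, summing over $i\ge\gamma$ yields

$$\|T_0\|_p\lesssim\gamma^{2d+2}2^{-\gamma(1-2/p)}(n4^{-k})^{1/p}. \tag{8}$$

**Step 5: the remainder $T_1$.** For a fixed edge, partition $Z$ into the sets

$$Y_D=Z_D\setminus\bigcup_{D_i<D'<D}Z_{D'},\qquad D>D_i.$$

Only $D\le k$ occurs. Call $B\times B'$ a *$D$-cell* if $B$ and $B'$ have shapes $s+D\mathbf 1$ and $s'+D\mathbf 1$.

The shape $s+D\mathbf 1$ refines every shape within distance $D$ of $s$, and likewise for $s'$. So $Y_D$ is a union of $D$-cells. Since $D>24i$, the function $H^i_{RR'}$ is constant on $D$-cells. It follows that

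$$(g_s\otimes g'_{s'})H^i_{RR'}1_{Y_D}$$

is a linear combination of the functions $\phi_a\otimes\phi'_{a'}$ with parents $R,R'$ and both depths equal to $D$.

There are at most $|Y_D|4^{k+dD}$ nonzero coefficients. By (6), each has modulus at most $(24i)^22^{-i}\omega_D^{-2}$, where $\omega_D^{-2}=2^{-dD+D/12}$. By (7), this block of coefficients has Hilbert–Schmidt norm

$$\lesssim i^22^{-i}\,2^{D/12}\,(4^k|Y_D|)^{1/2}\lesssim i^22^{-i}\kappa_i^{1/2}2^{-D/12}.$$

For fixed $i$ and $D$, assemble these blocks into a matrix on $\mathcal A\times\mathcal A$. Each block row and block column contains at most $\kappa_i$ nonzero blocks. By Schur's test, the operator norm is at most $\kappa_i$ times the largest block norm.

Summing these matrices over $i$ and $D$ gives a matrix $Q_1$ with $T_1=\sum(Q_1)_{aa'}\phi_a\otimes\phi'_{a'}$ and

$$\|Q_1\|_{\rm op}\lesssim\sum_{i\ge\gamma}i^22^{-i}\kappa_i^{3/2}2^{-D_i/12}\le\sum_{i\ge\gamma}i^22^{-i}.$$

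The last step uses $\kappa_i^{3/2}\le2^{50di}=2^{D_i/12}$. The implied constant depends only on $d$. Choose $\gamma_0(d)$ so that $\|Q_1\|_{\rm op}\le1/2$ for $\gamma\ge\gamma_0$. Then

$$\|W\|_*=\iint ET_0+\langle Q_1,W\rangle\le\|E\|_q\|T_0\|_p+\tfrac12\|W\|_* .$$

The matrix $W$ is finite, so we may subtract the last term. Together with (8), this proves Proposition 6. ■

### C.2. Proof of Theorem 2 (Low-Rank Approximation)

The upper bound follows from Lemma 9 and the rank of $K_\ell$. Since $\tau_N$ is nonincreasing, it suffices to prove the lower bound for large $N$. We first show that masks of small deficit preserve the singular values of $K_\ell$. Put $\nu_h=\lfloor m_h2^h/10\rfloor$.

**Lemma 11** *There are $\eta>0$ and an integer $b\ge1$, depending only on $d$ and $r$, with the following property. Suppose two masks at level $k$ have deficits at most $\eta m_k$, and*

$$k/2\le h\le\min\{k-db,\ \ell-2d\}.$$

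*Then $\sigma_{\nu_h}(M(K_\ell))\gtrsim2^{-rh}$.*

**Proof** We use complex scalars, which does not change singular values. Let $X_s\subset L^2$ be the space of functions constant on boxes of shape $s$, with orthogonal projection $\mathbb E_s$. Let $X=\bigoplus_{|s|=k}X_s$ be the external Hilbert sum. Define $G:X\to L^2$ by $G(f_s)_s=\sum_sg_sf_s$, and define $G'$ likewise. Then $M(K_\ell)$ is the matrix of $G^*K_\ell G'$ in the orthonormal basis $\{2^{k/2}1_R\}$.

For $u\in\mathbb N_0^d$ with $|u|=h$, let

$$\Lambda_u=\{\xi\in\mathbb Z^d:\ 2^{u_i}\le\xi_i<2^{u_i+1}\text{ for all }i\}.$$

These blocks are disjoint, and their union $\Lambda$ has $m_h2^h$ elements. Assign to them the distinct shapes

$$s(u)=u+b\mathbf 1+(k-h-db,0,\dots,0).$$

Write $\mathbf e_\xi(x)=e^{2\pi\mathrm i\xi\cdot x}$. Let $S:\ell^2(\Lambda)\to L^2$ send the basis vector indexed by $\xi$ to $\mathbf e_\xi$. For $\xi\in\Lambda_u$, let $\Psi:\ell^2(\Lambda)\to X$ send this vector to $\mathbb E_{s(u)}\mathbf e_\xi$ in the summand $X_{s(u)}$. Then $S$ is an isometry and $\Psi$ is a contraction.

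Put $\Theta=G\Psi-S$ and $\Theta'=G'\Psi-S$. For $\xi\in\Lambda_u$ and $s=s(u)$, the function $\mathbf e_\xi$ oscillates by at most $4\pi d2^{-b}$ on a box of shape $s$. Thus

$$\|g_s\mathbb E_s\mathbf e_\xi-\mathbf e_\xi\|_2\le4\pi d2^{-b}+\Big(\int(1-g_s)\Big)^{1/2}.$$

Square this and sum over $\xi$. Since $m_k\le2^{d-1}m_h$, we obtain

$$\|\Theta\|_{\rm HS}^2,\ \|\Theta'\|_{\rm HS}^2\le\delta|\Lambda|,\qquad\delta=2(4\pi d)^24^{-b}+2^d\eta .$$

Write $\nu=\nu_h$. By (3), $\sigma_\nu(\Theta)$ and $\sigma_\nu(\Theta')$ are at most $\sqrt{10\delta}$. By (1), there is a constant $h_1$ such that at most $\nu$ frequencies satisfy $\langle\xi\rangle\le2^{h-h_1}$. So $\sigma_\nu(K_\ell)\le C2^{-rh}$, with $C=C(d,r)$.

On $\Lambda$ we have $\langle\xi\rangle<2^{h+d}\le2^{\ell-d}$. All $|\Lambda|>8\nu$ singular values of $S^*K_\ell S$ are therefore at least $2^{-r(h+d)}$. Apply (3) to the identity

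$$S^*K_\ell S=\Psi^*G^*K_\ell G'\Psi-\Theta^*K_\ell S-S^*K_\ell\Theta'-\Theta^*K_\ell\Theta',$$

using the indices $\nu,2\nu,2\nu,3\nu$ for the four terms. This gives

$$2^{-r(h+d)}\le\sigma_\nu(M(K_\ell))+C2^{-rh}\big(2\sqrt{10\delta}+10\delta\big).$$

For $b$ large and $\eta$ small, the last term is at most half the left side. ■

Now let $A$ be any kernel of rank at most $N$.

**Case 1: $r\ge1$.** Let $h_0$ be the least integer with $\nu_{h_0}\ge N$. For integer constants $b'$ and $J$ to be chosen, set

$$\ell=h_0+J+2d,\qquad k=\ell+b',\qquad E=K_\ell-A.$$

The rank $n$ of $E$ is at most $Cm_k2^\ell$, with $C$ independent of $J$ and $b'$. Fix $b'\ge db$, independently of $J$, so large that

$$2^{\gamma_0+1-k}n\le\eta m_k\qquad\text{and}\qquad n\le m_k2^k.$$

Proposition 6 with $\gamma=\gamma_0$ supplies masks of deficit at most $\eta m_k$ such that

$$\|M(E)\|_*\lesssim2^k(m_k2^{-k})^{1/p}\|E\|_q. \tag{9}$$

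For $N$ large in terms of $J$, we have $h_0\ge k/2$. Lemma 11 then applies whenever $h_0<h\le h_0+J$. The matrix $M(A)$ has rank at most $N$, and $\nu_h\ge2\nu_{h-1}$. Hence

$$\|M(E)\|_*\ge\sum_{i\ge N}\sigma_i(M(K_\ell))\gtrsim\sum_{h=h_0+1}^{h_0+J}(\nu_h-\nu_{h-1})2^{-rh}\gtrsim Jm_k2^{(1-r)k}.$$

The last step uses $r\ge1$.

Comparing with (9) gives $\|E\|_q\ge cJe_k$. Lemma 9 gives $\|K-K_\ell\|_q\le C'e_k$. Both $c>0$ and $C'$ are independent of $J$. Choose $J$ with $cJ\ge C'+1$. Then

$$\|K-A\|_q\ge e_k\asymp\varepsilon_q(N).$$

**Case 2: $1/p<r<1$.** Let $\ell$ be the least integer with $m_\ell2^\ell\ge N$. For integer constants $\gamma\ge\gamma_0$ and $b'\ge0$, set

$$k=\ell+\gamma+b',\qquad E=A-K_\ell.$$

Again $E$ has rank $n\le Cm_k2^\ell$. Fix $b'$, independently of $\gamma$, so that $2^{\gamma+1-k}n\le m_k/8$.

Write $v=(m_k2^{-k})^{1/p}$, so that $ve_k=m_k2^{-rk}$. Lemma 9 gives

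$$\|E\|_q\le\|K-A\|_q+C2^{\gamma(r-1/p)}e_k.$$

Proposition 6 therefore supplies masks of deficit at most $m_k/8$ with

$$2^{-k}\|M(E)\|_*\lesssim v\|K-A\|_q+\gamma^{2d+2}2^{-\gamma(1-r)}\,ve_k. \tag{10}$$

The implied constant is independent of $\gamma$.

For a lower bound, we test the singularity of $F$. For $0<r<1$, the classical expansion (Zygmund, 1959, Chapter II, §13) is

$$\sum_{\xi\ge1}\xi^{-r}e^{\mathrm i\xi\theta}=\Gamma(1-r)|\theta|^{r-1}e^{\pm\mathrm i\pi(1-r)/2}+O(1),\qquad\theta\to\pm0.$$

So, near zero, the $i$th factor of $F$ is

$$2\Gamma(1-r)(2\pi|z_i|)^{r-1}\cos\big(\tfrac\pi2(\pm(1-r)-\beta_i)\big)+O(1).$$

The two cosine arguments differ by $\pi(1-r)\in(0,\pi)$, so the cosines cannot both vanish. In each coordinate, choose a side $\zeta_i\in\{-1,1\}$ on which the cosine is nonzero.

For a box $R$ of shape $s$, let $R^+$ be its translate by $(2\zeta_i2^{-s_i})_i$. If $(t,x)\in R\times R^+$, then, modulo one,

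$$2^{-s_i}<\zeta_i(x_i-t_i)<3\cdot2^{-s_i}. \tag{11}$$

Let $\mathcal S$ consist of the shapes with $|s|=k$ and every $s_i\ge s_0$, where $s_0\ge3$ is a sufficiently large constant. On the products $R\times R^+$ with shapes in $\mathcal S$, the kernel $K$ has one common sign and $|K|\gtrsim2^{(1-r)k}$. On the same products, (2) and (11) give

$$|K_\ell|\lesssim2^{(1-r)k}\sum_{\substack{u\in\mathbb Z^d\\u_1+\dots+u_d\le-\gamma}}\ \prod_i\frac{2^{(1-r)u_i}}{(1+2^{u_i})^2}.$$

The unrestricted series converges, so this tail tends to zero as $\gamma\to\infty$. For all large $\gamma$, we thus have $|K_\ell|\le|K|/2$ on these products.

Define

$$T_*=\sum_{s\in\mathcal S}\ \sum_{R\text{ of shape }s}(g_s1_R)\otimes(g'_s1_{R^+}).$$

By (11), a point belongs to products of at most $2^d$ shapes. The support of $T_*$ has measure at most $m_k2^{-k}$. Hence $\|T_*\|_p\lesssim v$.

For large $N$ we have $|\mathcal S|\ge m_k/2$. Apply $yy'\ge1-(1-y)-(1-y')$ to the averages of $g_s$ on $R$ and of $g'_s$ on $R^+$. Since $R\mapsto R^+$ permutes the boxes of each shape,

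$$\iint T_*\ge2^{-k}\big(|\mathcal S|-m_k/4\big)\ge m_k2^{-k}/4.$$

As $T_*\ge0$, it follows that $|\iint(K-K_\ell)T_*|\gtrsim m_k2^{-rk}=ve_k$.

Finally, $2^k\iint ET_*$ is a sum of entries of $M(E)$, with at most one from each row and column. Its modulus is at most $\|M(E)\|_*$. Therefore

$$2^{-k}\|M(E)\|_*\ge c\,ve_k-Cv\|K-A\|_q ,$$

with constants independent of $\gamma$. Choose $\gamma$ so large that the second term in (10) is absorbed. We obtain $\|K-A\|_q\gtrsim e_k\asymp\varepsilon_q(N)$. ■

### C.3. Proofs of the Corollaries

The following standard lemma passes from kernels to algorithms.

**Lemma 12** *Let $x\mapsto L(\cdot,x)$ be uniformly continuous into $L^q$, and put $\mathcal L\varphi(x)=\int L(t,x)\varphi(t)\,dt$. Each of the following conditions implies $\tau_N(L)_q\le\epsilon$.*

1. *Every $L(\cdot,x)$ lies within $L^q$ distance $\epsilon$ of one subspace of dimension at most $N$.*
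2. *A deterministic algorithm with $N$ adaptive linear measurements of $\varphi$ approximates $\mathcal L\varphi$ uniformly within $\epsilon$, whenever $\|\varphi\|_p\le1$.*

**Proof** For the first condition, partition the $x$ domain into small cells. On each cell, use the best approximant to $L(\cdot,x)$ at one chosen point. The resulting kernel has rank at most $N$. Its error is at most $\epsilon+o(1)$ as the cells shrink.

For the second condition, run the algorithm on $\varphi=0$ and record its measurements. If they all vanish on some $\varphi$, the algorithm returns the same answer for $\varphi$ and $-\varphi$. Hence $\|\mathcal L\varphi\|_\infty\le\epsilon\|\varphi\|_p$ on their common kernel.

Let $X_s$ be the finite-dimensional space of step functions of shape $s$, and let $\mathbb E_s$ be the conditional expectation onto it. On $X_s$, the measurements are inner products with functions spanning some $U\subset X_s$, with $\dim U\le N$. Duality in $X_s$ gives, for every $x$,

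$$\operatorname{dist}_q\big(\mathbb E_sL(\cdot,x),U\big)=\sup\{\mathcal L\varphi(x):\ \varphi\in X_s\cap U^\perp,\ \|\varphi\|_p\le1\}\le\epsilon .$$

The family $\{L(\cdot,x)\}$ is relatively compact in $L^q$. So $\mathbb E_sL(\cdot,x)\to L(\cdot,x)$ in $L^q$, uniformly in $x$, as $\min_is_i\to\infty$. Apply the first condition and pass to the limit. ■

**Proof of Corollary 3** A linear measurement of $F*\varphi$ is a linear measurement of $\varphi$. Translation is continuous in $L^q$. So Lemma 12 and Theorem 2 give the lower bound. The upper bound is stated in Appendix B. ■

**Proof of Corollary 4** Approximate identities show that every translate of $F$ lies in the $L^q$ closure of $W_1^r$. The first part of Lemma 12, with the variables exchanged, and Theorem 2 give the lower bound.

For the upper bound, replace $F$ by $\sum_{|s|\le\ell}F_s$, with $m_\ell2^\ell$ a small constant multiple of $N$. Young's inequality and Lemma 9 bound the error by $Ce_\ell$. The sampling upper bound is stated in Appendix B. ■

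**Proof of Corollary 7** Take $q=r=1$ and $\beta=\mathbf 1$. On $(0,1)$, each factor of $F$ equals $1+\pi(1-2z_i)$. This factor is bounded, and its derivative on the circle is a finite measure. Hence $V(F*\varphi)\lesssim\|\varphi\|_1$ for every trigonometric polynomial $\varphi$. These polynomials are dense in $L^1$, so Corollary 4 gives the lower bound.

For the upper bound we use Smolyak's construction. In one variable, set

$$I_jf(x)=f(2^{-j}\lceil2^jx\rceil)\quad(0<x\le1),\qquad\Delta_0=I_0,\qquad\Delta_j=I_j-I_{j-1}.$$

Then $\|\Delta_j1_{[0,t]}\|_1\le2^{-j}$, and $\sum_j\Delta_j1_{[0,t]}=1_{[0,t]}$ in $L^1$. The operator $\mathcal I_k=\sum_{|s|\le k}\bigotimes_i\Delta_{s_i}$ uses $\lesssim m_k2^k$ points. For every $t\in[0,1]^d$,

$$\|1_{[0,t]}-\mathcal I_k1_{[0,t]}\|_1\le\sum_{|s|>k}2^{-|s|}\lesssim m_k2^{-k}. \tag{12}$$

The fundamental theorem of calculus in each variable writes a smooth field as $f=\int1_{[0,t]}\,d\mu(t)$, where the signed measure $\mu$ has total variation $V(f)$. Integrating (12) against $|\mu|$ proves the upper bound. ■

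**Proof of Corollary 8** Let $O_d(t,x)=\prod_i1\{x_i\le t_i\}$. By (12), $\tau_N(O_{d'})_1\lesssim(\log N)^{2d'-2}/N$ in every dimension $1\le d'\le d$.

For $r=1$ and $\beta=\mathbf 1$, we have almost everywhere

$$K(t,x)=\prod_i\big(1+\pi-2\pi(x_i-t_i)-2\pi\,1\{x_i\le t_i\}\big).$$

Expand the product into $2^d$ terms, keeping the affine part of each factor together. One term is $(-2\pi)^dO_d$. Every other term is the tensor product of a bounded kernel of rank at most $2^d$ with fewer than $d$ indicator factors. For large $N$, this gives

$$\tau_{2^dN}(K)_1\lesssim\tau_N(O_d)_1+\frac{(\log N)^{2d-4}}{N}.$$

Theorem 2 and the monotonicity of $\tau_N$ now imply $\tau_N(O_d)_1\gtrsim(\log N)^{2d-2}/N$.

For $t\in[0,\rho]^d$ and $x\in[\rho,2\rho]^d$, the box filter equals $\prod_i1\{x_i-\rho\le t_i\}$, a rescaled copy of $O_d$. Its distance from the kernels of rank at most $N$ is therefore at least $\rho^{2d}\tau_N(O_d)_1$. The second part of Lemma 12 completes the proof. ■

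## Appendix D. Limitations

**Nonlinear decoders in $L^1$** Corollaries 4 and 7 require the outputs to lie in a fixed $N$-dimensional space. They do not determine the $L^1$ error of unrestricted nonlinear decoders. Corollaries 3 and 8 place no restriction on the decoder.

**Randomization** The algorithmic lower bounds concern deterministic methods in the worst case. We do not prove bounds on the expected error of randomized methods.

**Dependence on dimension** The constants are not optimized and may deteriorate quickly with $d$. The results identify the order in $N$ for a fixed dimension, and do not rank methods at a particular practical resolution.
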